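# Steering Flexible Linear Objects Through Arbitrarily Dense Obstacles by Two Robot Hands Using Elastica Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cable moved slowly by two robot hands can only assume elastica shapes, which confines contact-free steering to sparse environments. This paper shows that the cable's inertia removes the restriction. The cable is a uniform non-stretchable elastic rod in two or three dimensions, with or without gravity. Twist, rotary inertia and drag are absent, and the hands are points that apply forces and bending moments at its ends. We prove that in every connected open workspace, any two equilibria that have room to be straightened are joined by an exact rest-to-rest motion with no obstacle contact and no self-contact. The cable crosses the obstacles by running along its own length at high speed. We also determine the cost. Under a fixed curvature bound, passage through a smooth corridor of small clearance $\delta$ requires a peak internal force of at least $c/\delta$, unless the corridor itself solves the equilibrium equation, in which case bounded force suffices. The order $1/\delta$ is attained whenever both ends of the corridor are straight for more than a cable length.

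## I. Introduction

Routing a cable or a suture means carrying a long flexible object past obstacles while holding only its ends. The hands have finitely many degrees of freedom and the cable has infinitely many. It is therefore natural to ask which environments two hands can take a cable through.

Levin, Rimon and Shapiro [1] gave a planner for this task based on Euler's elastica. They point out its main limitation: the cable stays within a finite-dimensional family of equilibria, so the obstacles must be sparsely spaced. This paper shows that the limitation comes from moving slowly. Given room to straighten the cable at the start and the target, two hands can take it wherever a point robot can go.

**Related work:** Bretl and McCarthy [2] parametrized the equilibria of a held rod. Borum and Bretl [3] proved that, without obstacles or gravity, the stable non self-intersecting equilibria form a path-connected set. Planners for cluttered environments [1], [4], [5] search among quasi-static shapes. Recent dynamic results include local stabilization of reduced-order cable models [6] and motion planning for a linear beam [7].

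The physical effect used here is classical. A perfectly flexible weightless string can flow along any fixed curve when its tension balances the centripetal acceleration. This was known to Routh and demonstrated by Aitken; see [8], [9]. The closest earlier work in robotics is that of Yamakawa, Namiki and Ishikawa [10], who tie knots with a fast arm. They assume that at high speed the rope's shape follows algebraically from the path of the hand. A real cable also has bending stiffness, which is a singular perturbation of the string, and it must be started and brought to rest. We know of no earlier theorem on exact collision-free steering of the nonlinear dynamic elastica among general obstacles, or on the force this requires.

Several methods are borrowed. Controlling a system near a specially chosen fast trajectory is in the spirit of Coron's return method [11]. Deducing exact control from local energy decay is Russell's idea [12]. Our slow motions combine deformation along equilibria [13] with the flatness method in Gevrey classes [14], [15]. For the equations of the dynamic elastica see [16], [17].

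**Paper contributions:** There are three main results.

1. A cable can follow any smooth path with straight ends, from rest to exact rest, with error $O(\varepsilon^2)$ at speed $O(1/\varepsilon)$ (Theorem 1).
2. Any two straightenable equilibria in a connected open workspace can be joined without contact, whatever the obstacles (Theorem 2).
3. Under a curvature bound, every passage through a non-equilibrium corridor of clearance $\delta$ needs force at least $c/\delta$, however long it takes. Theorem 1 attains this order for corridors with straight ends (Theorem 3).

Unlike [1], we do not keep the endpoint tangents equal.

Section II sets up the model. Sections III and IV construct the slow and the fast motions, and Section V combines them. Section VI proves the force law, and Section VII gives examples. Two appendices derive the moving frame equations and show that the hand inputs determine the motion.

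## II. Cable Dynamics and the Steering Problem

This section states the equations of motion and the steering problem.

Choose units in which the cable's length, mass density and bending stiffness equal one. A *shape* is a unit-speed curve $[0,1]\to\mathbb R^d$, where $d=2$ or $3$. Let $r(s,t)$ be the cable's position, $T=r_s$ its tangent, $n$ the internal force and $g\in\mathbb R^d$ the acceleration of gravity, possibly zero. The cable obeys

$$|T|=1,\qquad r_{tt}=n_s+g,\qquad n=\lambda T-T_{ss}.\tag{1}$$

The multiplier is necessarily $\lambda=n\cdot T-|T_s|^2$. For $d=3$, Eq. (1) describes a round rod that carries no twisting moment.

A *motion* is a solution of (1) on a bounded time interval with the following regularity. The functions $r$ and $r_t$ are continuous, and on each of finitely many closed time subintervals $r\in C^4$ and $n\in C^1$. Thus forces may jump finitely often. The cable is *at rest* when $r_t=0$.

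An *equilibrium* is a time-independent solution. With $U=(r,T,k,n)$ and $k=T_s$, it solves

$$U_s=f(U),\qquad f(U)=\big(T,\ k,\ -n+(n\cdot T-|k|^2)T,\ -g\big).\tag{2}$$

It is therefore real-analytic, and is determined by its *base value* $U(0)$ in $\mathcal M=\{|T|=1,\ T\cdot k=0\}$. For $d=2$ and $g=0$ these are Euler's elastica. A *path of equilibria* is a family with continuously varying base value. Stability is not required.

**Hand inputs:** Each hand prescribes the force $n$ at its end, together with a piecewise $C^1$ vector $b(t)$ that sets the bending moment through

$$T_s=b-(b\cdot T)T.\tag{3}$$

Every motion has such inputs: take $b=T_s$ at each end. Appendix B proves that these inputs produce no other motion.

**Proposition 1 [Inputs determine the motion]:** *Two motions with the same initial position, initial velocity and hand inputs coincide.*

It therefore suffices to construct solutions of (1) and read the inputs off their ends.

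**The steering problem:** Let $\Omega\subset\mathbb R^d$ be the open complement of the obstacles. A shape is *free* if it is injective and lies in $\Omega$. Given two free equilibria, find a motion between them that starts and ends at rest and whose shapes are all free.

## III. Exact Steering Along Equilibria

This section turns a quasi-static plan into an exact solution of (1). The method is to prescribe the base value as a function of time and integrate along the cable.

**Proposition 2 [Slow steering]:** *For every compact path of equilibria and every $\eta>0$, there is a motion from its first member at rest to its last member at rest such that, at each time, $(r,T,T_s,n)$ is uniformly within $\eta$ of some member of the path.*

**Proof:** Fix an equilibrium $U^*$. By compactness, it suffices to join any two equilibria with base values $U^a,U^b$ sufficiently near $U^*(0)$ by a motion that stays $\eta$-close to $U^*$.

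Consider functions $v(s,t)$ on $[0,1]\times\mathbb R$ whose $t$-derivatives are all continuous, and which are independent of $t$ for $t\le0$ and for $t\ge1$. For $\mu\geq1$ and $p\ge0$, let $X_p$ be the Banach space of such functions with finite norm

$$[v]_p=\sum_{j\ge0}\frac{(j+1)^p e^{\mu j}}{(j!)^2}\,\sup_{s,t}\,e^{-\mu(j+1)s}|\partial_t^jv|.$$

Write $Iv=\int_0^s v$. Then

$$[Iv]_{p+1}\le\mu^{-1}[v]_p,\qquad [v_{tt}]_0\le[v]_4,\qquad [vw]_p\le e^{\mu}[v]_p[w]_p .\tag{4}$$

The first bound follows by integrating the weight. The second follows by shifting $j$ by two and using $e^{2\mu s}\le e^{2\mu}$. The third follows from Leibniz's rule, since $j+l+1\le(j+1)(l+1)$ and $j!\,l!\le(j+l)!$.

Let $\chi$ be a step function with $\chi=0$ for $t\le0$, $\chi=1$ for $t\ge1$, and $|\chi^{(j)}|\le C^{j+1}(j!)^{3/2}$. It belongs to $X_4$ for every $\mu$. Let $\pi$ be the analytic retraction onto $\mathcal M$ that normalizes $T$ and then removes the tangential part of $k$. Put

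$$u^0(t)=\pi\big((1-\chi)U^a+\chi U^b\big)-U^*(0).$$

For fixed $\mu$, the power series of $\pi$ and (4) show that $[u^0]_4\to0$ as $U^a,U^b\to U^*(0)$.

We solve for $u=U-U^*=(u_r,u_T,u_k,u_n)$ in $X_4\times X_3\times X_2\times X_1$:

$$u=u^0+I\big(f(U^*+u)-f(U^*)+(0,0,0,\partial_t^2u_r)\big).$$

The linear part of the right side has bounded coefficients independent of $t$. By (4), its norm is at most $C/\mu$, with $C$ independent of $\mu$. Fix $\mu$ so that this is at most $1/2$. The remaining terms occur only in the $k$-component, and are polynomials vanishing to second order in the algebra $X_1$. For small $u^0$, the contraction principle gives a solution of size $O([u^0]_4)$. The equation shows that it is smooth.

The function $e=|T|^2-1$ satisfies $e_{ss}=2(n\cdot T-|k|^2)e$ and $e=e_s=0$ at $s=0$. Hence $|T|=1$, and (1) holds. The solution is stationary for $t\le0$ and for $t\ge1$, with base values $U^a$ and $U^b$. ∎

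## IV. Threading a Cable Along an Arbitrary Path

This section constructs the fast motion, in which the cable leaves the family of equilibria.

A *track* is a smooth unit-speed curve $\Gamma:[0,\ell]\to\mathbb R^d$ with $\ell>1$. Its *windows* are the shapes $\Gamma_x(s)=\Gamma(x+s)$ for $0\le x\le\ell-1$. The track has *straight ends* if it is straight on $[0,1+h]$ and on $[\ell-1-h,\ell]$ for some $h>0$.

**Theorem 1 [Threading]:** *Let $\Gamma$ be a track with straight ends. There are constants $C,\varepsilon_0,t_*>0$ and a smooth nondecreasing surjection $\xi:[0,t_*]\to[0,\ell-1]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let two smooth shapes lie within $\varepsilon^2$ of $\Gamma_0$ and $\Gamma_{\ell-1}$, respectively, in $C^{13}$. Then there is a motion of duration $\varepsilon t_*$ from the first shape at rest to the second at rest, with*

$$\|r(\cdot,t)-\Gamma_{\xi(t/\varepsilon)}\|_{C^2}\le C\varepsilon^2,\qquad |r_t|\le C/\varepsilon,\qquad |n|\le C/\varepsilon^2 .$$

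The proof occupies the rest of the section. Constants $C$ do not depend on $\varepsilon\le1$, and $\|\cdot\|_j$ is the $H^j$ norm in $s$.

**Moving frame equations:** Use $t/\varepsilon$ as the new time and $\varepsilon^2n$ as the new force. Then (1) becomes

$$|T|=1,\qquad r_{tt}=n_s+\varepsilon^2g,\qquad n=\lambda T-\varepsilon^2T_{ss}.\tag{5}$$

Complete $T$ to a parallel orthonormal frame $R=(T,E)$, so that

$$R_s=R\,\mathsf J(\kappa,0),\qquad R_t=R\,\mathsf J(\omega,A),\qquad \mathsf J(v,A)=\begin{pmatrix}0&-v^{\top}\\ v&A\end{pmatrix}.$$

Here $\kappa,\omega\in\mathbb R^{d-1}$ and $A$ is skew-symmetric. In the plane $A=0$. Write

$$n=(\sigma-\varepsilon^2|\kappa|^2)T-\varepsilon^2E\kappa_s,\qquad \kappa\wedge\omega=\kappa\omega^\top-\omega\kappa^\top .$$

Appendix A shows that a solution of (5) is obtained from any sufficiently regular solution of

$$\begin{aligned}
\kappa_t&=\omega_s-A\kappa,\\
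\omega_t&=-\varepsilon^2\kappa_{sss}+\sigma\kappa_s+2\sigma_s\kappa-A\omega-\varepsilon^2\big(|\kappa|^2\kappa_s+3(\kappa\cdot\kappa_s)\kappa\big),\\
\sigma_{ss}&=|\kappa|^2\sigma-|\omega|^2+\varepsilon^2\big(|\kappa_s|^2-|\kappa|^4\big),\\
A_s&=\kappa\wedge\omega,
\end{aligned}\tag{6}$$

together with the equations for the base frame $Q=R(0,t)$ and base point $p=r(0,t)$:

$$Q'=Q\,\mathsf J(\omega,A)\big|_{s=0},\qquad
p''=Q\begin{pmatrix}\sigma_s-\varepsilon^2\kappa\cdot\kappa_s\\ \sigma\kappa-\varepsilon^2(|\kappa|^2\kappa+\kappa_{ss})\end{pmatrix}\bigg|_{s=0}+\varepsilon^2g.\tag{7}$$

**The reference motion:** Decrease $h$ so that $2h<\ell-1$. Choose a smooth nondecreasing $\xi$ that vanishes near $t=0$, equals $\ell-1$ for $t\ge t_1$, and satisfies $\xi'=1$ whenever $h\le\xi\le\ell-1-h$. The cable thus changes speed only while it is straight.

Let $R_\Gamma$ be a parallel frame of $\Gamma$, with curvature vector $\kappa_\Gamma$. Put

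$$\begin{gathered}
\kappa^0=\kappa_\Gamma(s+\xi),\qquad \omega^0=\xi'\kappa^0,\qquad \sigma^0=1+s\xi''+(\xi'')^2,\\
A^0=0,\qquad Q^0=R_\Gamma(\xi),\qquad p^0=\Gamma(\xi).
\end{gathered}$$

At each time either $\kappa^0\equiv0$, or $\xi'=1$ and $\xi''=0$. Hence these functions solve (6)–(7) with $\varepsilon=0$. We work on $[0,t_*]$, where $t_*=t_1+t_2$ and $t_2$ is fixed below.

Let tildes denote deviations from the reference, write $Q=Q^0\exp S$, and set

$$y=(S,\tilde p,\tilde p'),\qquad u=(\tilde\kappa,\tilde\omega,\tilde\sigma,A,y),\qquad \beta=(\tilde\kappa,\tilde\omega,\tilde\sigma,\tilde\sigma_s,A)\big|_{s=0}.$$

Eq. (7) takes the form

$$y'=\Phi(t,y,\beta)+\varepsilon^2\Psi\big(t,y,\beta,\tilde\kappa_s|_{s=0},\tilde\kappa_{ss}|_{s=0}\big).$$

The functions $\Phi,\Psi$ are smooth for small $y$, and $\Phi(t,0,0)=0$. Let $\Phi_1$ be the linear part of $\Phi$ in $(y,\beta)$. The linear system to be controlled is

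$$\begin{aligned}
\tilde\kappa_t-\tilde\omega_s+A\kappa^0&=f_1,\\
\tilde\omega_t+\varepsilon^2\tilde\kappa_{sss}-\sigma^0\tilde\kappa_s-2\sigma^0_s\tilde\kappa-\tilde\sigma\kappa^0_s-2\tilde\sigma_s\kappa^0+A\omega^0&=f_2,\\
\tilde\sigma_{ss}-|\kappa^0|^2\tilde\sigma-2\sigma^0\kappa^0\cdot\tilde\kappa+2\omega^0\cdot\tilde\omega&=f_3,\\
A_s-\kappa^0\wedge\tilde\omega-\tilde\kappa\wedge\omega^0&=f_4,\\
y'-\Phi_1(t,y,\beta)&=f_5 .
\end{aligned}\tag{8}$$

Give $\mathcal H=H^{11}\times H^{10}$ the norm

$$|(\kappa,\omega)|_\varepsilon^2=\|\kappa\|_{10}^2+\varepsilon^2\|\kappa_s\|_{10}^2+\|\omega\|_{10}^2 .$$

Unknowns and right sides are continuous in time, with norms

$$\begin{aligned}
\|u\|&=\sup_t\big(|(\tilde\kappa,\tilde\omega)|_\varepsilon+\|\tilde\sigma\|_{12}+\|A\|_{11}+|y|\big),\\
\|f\|&=\sup_t\big(|(f_1,f_2)|_\varepsilon+\|f_3\|_{10}+\|f_4\|_{10}+|f_5|\big).
\end{aligned}$$

A *state* is a triple $(\tilde\kappa,\tilde\omega,y)$, with norm $|(\tilde\kappa,\tilde\omega)|_\varepsilon+|y|$.

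**Lemma 1 [Control uniform in speed]:** *There is a $t_2$ such that, for all small $\varepsilon$, a linear operator $\mathcal R$ of norm at most $C$ assigns to each $f$ and each pair of states a solution of (8) having those states at $t=0$ and $t=t_*$. The traces of $\tilde\sigma$, $\tilde\sigma_s$ and $A$ at $s=0$ are smooth in time.*

**Proof:** Fix a linear extension operator $\mathcal E$, bounded from $H^j(0,1)$ to $H^j(\mathbb R)$ for $0\le j\le11$, whose values are supported in $[-1,2]$. Let $\mathcal U(t)$ be the evolution group on $\mathbb R$ of

$$\kappa_t=\omega_s,\qquad \omega_t=(1-\varepsilon^2\partial_s^2)\kappa_s.\tag{9}$$

With Fourier variable $\zeta$, put $\gamma=(1+\varepsilon^2\zeta^2)^{1/2}$ and $\theta=\zeta\gamma$. The amplitudes $z_\pm=\hat\omega\pm\gamma\hat\kappa$ evolve by the factors $e^{\pm it\theta}$. In particular, $\mathcal U$ preserves $|\cdot|_\varepsilon$.

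*Step 1: a forward solution.* Impose $\tilde\sigma=\tilde\sigma_s=0$ and $A=0$ at $s=0$. The third and fourth equations of (8) are then linear initial value problems in $s$. Their solutions satisfy

$$\|\tilde\sigma\|_{12}+\|A\|_{11}\le C\big(\|\tilde\kappa\|_{10}+\|\tilde\omega\|_{10}+\|f\|\big).$$

The first two equations become

$$\tilde\kappa_t=\tilde\omega_s+G_1,\qquad \tilde\omega_t=-\varepsilon^2\tilde\kappa_{sss}+\sigma^0\tilde\kappa_s+G_2 ,$$

where $G$ is linear in $(\tilde\kappa,\tilde\omega,f)$ and $|G|_\varepsilon\le C(|(\tilde\kappa,\tilde\omega)|_\varepsilon+\|f\|)$.

Pose these equations on $\mathbb R$. Extend the initial data by $\mathcal E$, and replace $G$ by the extension under $\mathcal E$ of its value on $(0,1)$. Extend $\sigma^0$ as $1+\rho(s)\xi''+(\xi'')^2$, where $\rho$ is smooth and compactly supported, $\rho(s)=s$ on $[0,1]$, and $|\rho|\le3/2$. Then $\sigma^0\ge7/16$.

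For fixed $\varepsilon$ this is a bounded perturbation of (9) in $\mathcal H$, so Duhamel's formula gives a solution on $[0,t_*]$. To bound it uniformly, differentiate

$$\mathsf E=\sum_{j\le10}\int_{\mathbb R}\Big(|\partial_s^j\tilde\omega|^2+\sigma^0|\partial_s^j\tilde\kappa|^2+\varepsilon^2|\partial_s^{j+1}\tilde\kappa|^2\Big)ds .$$

The two top-order terms containing $\varepsilon^2$ cancel. The two containing $\sigma^0$ sum to

$$2\int\partial_s^j\tilde\omega\cdot\big([\partial_s^j,\sigma^0]\tilde\kappa_s-\sigma^0_s\,\partial_s^j\tilde\kappa\big),$$

which is at most $C\mathsf E$. Hence $\mathsf E'\le C(\mathsf E+\|f\|^2)$. The computation is justified by mollifying in $s$, since $\sigma^0\tilde\kappa_s\in H^{10}$. Restrict to $[0,1]$ and solve the linear equation for $y$. This gives a uniformly bounded solution of (8) with the required initial state.

*Step 2: removing the vibrations.* Let $\mathcal K(t)$ be $\mathcal U(t)\mathcal E$ followed by restriction to $(0,1)$. We claim that its norm on $\mathcal H$ is at most $C/|t|$.

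Derivatives commute with $\mathcal U$, so it suffices to prove the corresponding $L^2$ estimate for data supported in $[-1,2]$. For such data, the $H^1(d\zeta)$ norms of $z_\pm$ are at most $C(\|\kappa\|_0+\varepsilon\|\kappa_s\|_0+\|\omega\|_0)$. Pair $\kappa(t)$, $\varepsilon\kappa_s(t)$ or $\omega(t)$ with $\varphi\in L^2(0,1)$. The result is a sum of two integrals

$$\int e^{\pm it\theta}\,m\,z_\pm\,\overline{\hat\varphi}\;d\zeta ,$$

where $m$ and $m'$ are uniformly bounded and $\|\hat\varphi\|_{H^1}\le C\|\varphi\|_0$. Since $\theta'\ge1$ and $|\theta''|\le3\varepsilon$, one integration by parts proves the claim.

Fix $t_2\ge3$ so that $\mathcal K(\pm t_2)$ have norm at most $1/2$. Given $X\in\mathcal H$, put $Y=(\mathrm{Id}-\mathcal K(t_2)\mathcal K(-t_2))^{-1}X$. Then

$$\mathcal K(t-t_*)Y-\mathcal K(t-t_1)\mathcal K(-t_2)Y$$

solves (9) on $(0,1)$, vanishes at $t_1$, and equals $X$ at $t_*$.

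For $t\ge t_1$ we have $\kappa^0=\omega^0=0$ and $\sigma^0=1$. So this function, with $\tilde\sigma=0$, $A=0$ and $y$ solved from $y(t_1)=0$, is a homogeneous solution of (8). Extend it by zero to earlier times. Adding it to the solution of Step 1 corrects the final value of $(\tilde\kappa,\tilde\omega)$.

*Step 3: correcting the base.* For $t\ge t_1$, the homogeneous equation for $y$ is

$$S'=\mathsf J(\tilde\omega,A)\big|_{s=0},\qquad \tilde p''=Q^0(\tilde\sigma_s,\tilde\kappa)\big|_{s=0},$$

with $Q^0$ constant. Take smooth functions $\psi,B,\varphi_\pm$ supported in $(t_1+1,t_*-1)$, with $B$ skew-symmetric, and put

$$\begin{gathered}
\tilde\sigma=\psi(t)s,\qquad A=B(t),\\
\tilde\kappa=\varphi_+(t+s)+\varphi_-(t-s),\qquad \tilde\omega=\varphi_+(t+s)-\varphi_-(t-s).
\end{gathered}$$

These fields vanish for $t\le t_1$ and at $t_*$. The four traces that drive $y$ are arbitrary bump functions. Hence any value of $y(t_*)$ is obtained from $y(t_1)=0$ by a linear choice from a fixed finite-dimensional space of such functions. The fields solve the homogeneous system (8), except for the error $\varepsilon^2\tilde\kappa_{sss}$ in its second line.

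The three steps give a uniformly bounded operator that meets both end states and solves (8) up to an error of operator norm $O(\varepsilon^2)$. A Neumann series removes the error. ∎

**Proof of Theorem 1:** Equations (6)–(7) are exactly (8) with $f=\mathcal N(u)$, where

$$\begin{aligned}
\mathcal N_1&=-A\tilde\kappa,\\
\mathcal N_2&=\tilde\sigma\tilde\kappa_s+2\tilde\sigma_s\tilde\kappa-A\tilde\omega-\varepsilon^2\big(\kappa^0_{sss}+|\kappa|^2\kappa_s+3(\kappa\cdot\kappa_s)\kappa\big),\\
\mathcal N_3&=|\tilde\kappa|^2\sigma+2(\kappa^0\cdot\tilde\kappa)\tilde\sigma-|\tilde\omega|^2+\varepsilon^2\big(|\kappa_s|^2-|\kappa|^4\big),\\
\mathcal N_4&=\tilde\kappa\wedge\tilde\omega,\\
\mathcal N_5&=\Phi-\Phi_1+\varepsilon^2\Psi .
\end{aligned}$$

Clearly $\|\mathcal N(0)\|\le C\varepsilon^2$. Consider the ball $\|u\|\le M\varepsilon^2$, with $M\varepsilon\le1$. Recall that $H^{10}$ and $H^{11}$ are algebras, and that $\|\tilde\kappa_s\|_{10}\le\|u\|/\varepsilon\le1$ on this ball. The Lipschitz constants are as follows.

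- The term $\tilde\sigma\tilde\kappa_s$ has constant at most $CM\varepsilon$.
- The other terms without a factor $\varepsilon^2$ have constant at most $CM\varepsilon^2$.
- The terms with a factor $\varepsilon^2$ have constant at most $C\varepsilon$.

Give each prescribed shape a parallel frame whose base value is within $C\varepsilon^2$ of the reference one, and set $\omega=0$ and $p'=0$. This defines initial and final states of norm at most $C\varepsilon^2$. Choose $M$ large and then $\varepsilon_0$ small. The map $u\mapsto\mathcal R(\mathcal N(u),\text{states})$ is then a contraction of the ball. Its fixed point solves (6)–(7) with the exact end states.

The traces of $\sigma,\sigma_s,A$ at $s=0$ are smooth in time. Induction in (6) therefore shows that $\partial_t^j(\kappa,\omega)$ is continuous in $H^{11-2j}\times H^{10-2j}$ for $j\le4$. This gives $r\in C^4$ and $n\in C^1$.

The position is determined by $(p,Q,\kappa)$, and $r_t=p'+\int_0^sE\omega$. So the cable has the prescribed shapes and is at rest at both end times. It stays within $C\varepsilon^2$ of $\Gamma_{\xi}$ in $C^2$, and $r_t$ and $n$ are bounded. Undoing the scaling completes the proof. ∎

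## V. Steering Scheme for Arbitrary Obstacles

This section joins the slow and fast motions.

A free equilibrium is *straightenable* if paths of free equilibria lead from it to shapes that converge in $C^\infty$ to a free straight shape. This is a condition on the surroundings of the start or target. It says nothing about the obstacles between them.

**Theorem 2 [Steering among arbitrary obstacles]:** *Let $\Omega\subset\mathbb R^d$ be open and connected, with $d=2$ or $3$, and let $g$ be arbitrary. Any two straightenable equilibria are joined by a motion that starts and ends at rest and whose shapes are all free.*

**Proof:** Let $\Sigma_0,\Sigma_1$ be the two limiting straight shapes. Lengthen $\Sigma_0$ slightly forward and $\Sigma_1$ slightly backward within $\Omega$. Choose a simple polygonal arc $Z$ of length greater than two, inside a small ball of $\Omega$ that misses both.

Removing two disjoint simple polygonal arcs from a connected open set leaves it connected. We can therefore connect $\Sigma_0$ to $Z$ to form one simple polygonal arc in $\Omega$, and $Z$ to $\Sigma_1$ to form another. Follow the resulting path and round its corners. This gives a track in $\Omega$ with straight ends. Each window lies in one of the two rounded simple arcs, so each window is free.

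Being free is an open condition in $C^1$, and the windows form a compact family. Hence the motions of Theorem 1 along this track are free for small $\varepsilon$. Fix such an $\varepsilon$. By straightenability, paths of free equilibria lead from the start and the target to equilibria within $\varepsilon^2$ of $\Gamma_0$ and $\Gamma_{\ell-1}$ in $C^{13}$. Proposition 2 realizes these paths as free motions, and Theorem 1 supplies the motion between them. The three pieces meet at rest. ∎

The only global planning step is thus to find a path for a point robot. The following two classes of equilibria satisfy the hypothesis.

**Cables without gravity:** Let $g=0$. A free equilibrium is straightenable if $\Omega$ contains the closed unit ball about $r(0)$. Indeed, the scaling of [3],

$$r_\tau(s)=r(0)+\frac{r(\tau s)-r(0)}{\tau},$$

gives a path of free equilibria that ends at a straight shape when $\tau=0$.

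**Taut cables under gravity:** Let a free straight shape have direction $e$. Put $n=Pe-\rho(s)g$, with $\rho$ as in Lemma 1, and $T=\sqrt{1-|v|^2}\,e+v$ with $v\perp e$. The component of $T_{ss}+n-\lambda T=0$ perpendicular to $e$ is

$$(P-\partial_s^2)v=-\rho g^\perp+\Big(P\big(1-\sqrt{1-|v|^2}\big)+\rho\,g\cdot T+|T_s|^2\Big)v .$$

On $\mathbb R$, the operator $(P-\partial_s^2)^{-1}$ has norm at most $1/P$ on $H^m$, and at most $CP^{-1/2}$ from $H^{m-1}$ to $H^m$. For each $m\ge2$ and large $P$, contraction gives a unique solution in a ball of radius $C_m/P$ in $H^m$, continuous in $P$. The residual $T_{ss}+n-\lambda T$ is parallel to $e$ and perpendicular to $T$, so it vanishes. Restricting to $[0,1]$ gives equilibria that converge smoothly to the straight shape. They are therefore straightenable for large $P$.

## VI. The Force Required by a Narrow Corridor

This section shows that the force in Theorem 1 has the best possible order.

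Let $\Gamma$ be an injective track. Fix a curvature limit $K>\max|\Gamma''|$, which represents the yield limit of the cable. A *$\delta$-passage* is a motion such that:

- it starts and ends at rest, uniformly within $\delta$ of $\Gamma_0$ and $\Gamma_{\ell-1}$ respectively;
- the cable stays within distance $\delta$ of $\Gamma([0,\ell])$;
- $|T_s|\le K$ throughout.

Its duration is unrestricted, and it may vibrate or reverse direction. Let $F_\Gamma(\delta)$ be the infimum of $\sup|n|$ over all $\delta$-passages, with value $\infty$ if there are none.

Call $\Gamma$ an *equilibrium track* if $\Gamma'''(x)+n_0-xg$ is parallel to $\Gamma'(x)$ for some constant vector $n_0$. When $g=0$, this says that $\Gamma$ is an elastica.

**Theorem 3 [Force and clearance]:** *There are constants $c,C>0$, depending on $\Gamma$, $K$ and $g$, such that for all small $\delta$:*

*(a) if $\Gamma$ is an equilibrium track, then $F_\Gamma(\delta)\le C$;*

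*(b) if $\Gamma$ is not an equilibrium track, then $F_\Gamma(\delta)\ge c/\delta$;*

*(c) if $\Gamma$ has straight ends, then $F_\Gamma(\delta)\le C/\delta$.*

**Proof:** For (a), apply Proposition 2 to the path of windows. For (c), apply Theorem 1 with $\varepsilon^2$ a small multiple of $\delta$.

For (b), suppose there is a sequence of $\delta$-passages with $\delta\to0$ and $\delta F\to0$, where $F=1+\sup|n|$. We show that $\Gamma$ is an equilibrium track. All error terms below are uniform in time.

*Step 1: position.* Extend $\Gamma$ slightly beyond its ends. For a point $P$ near the track, let $x(P)$ be the parameter of the nearest track point, and let $Y(P)=P-\Gamma(x(P))$. Along the cable, $|Y|\le\delta$ and $|Y_{ss}|\le C$. Landau's interpolation inequality gives $|Y_s|\le C\sqrt\delta$.

We have $T=x_s\Gamma'+Y_s$. Differentiating $Y\cdot\Gamma'=0$ gives $Y_s\cdot\Gamma'=O(\delta)$. Hence $x_s^2=1+O(\delta)$. The initial position and continuity force $x_s>0$. With $\xi(t)=\int_0^1x\,ds-\frac12$, it follows that

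$$x=s+\xi+O(\delta),\qquad x_s=1+O(\delta),\qquad T=\Gamma'(s+\xi)+O(\sqrt\delta).\tag{10}$$

The function $\xi$ stays within $O(\delta)$ of $[0,\ell-1]$, and goes from $O(\delta)$ to $\ell-1+O(\delta)$.

*Step 2: speed.* Extend $r$ by constants to all times. Fix $s$. For $h\le1/2$, let $\bar r_h$ be the mean of $r$ over the interval of length $h$ that starts at $s$ and points toward the middle of the cable. Put $v_h=2\bar r_{h/2}-\bar r_h$.

The curvature bound gives $v_h=r+O(h^2)$, and (1) gives $|\partial_t^2v_h|\le CF/h$. Landau's inequality in time yields

$$|\partial_t(v_h-v_{h/2})|\le C\sqrt{Fh},\qquad |\partial_tv_{1/2}|\le C\sqrt F .$$

Summing over dyadic $h$ gives

$$|r_t|+|\xi'|\le C\sqrt F.\tag{11}$$

In particular, the passage lasts at least $c/\sqrt F$.

*Step 3: a momentum that does not see tension.* A *test field* is a smooth normal field $\nu$ along $\Gamma$ with $\int\nu\,dx=0$, supported in a closed interval $I\subset(0,\ell)$ of length at most $1/2$. Define

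$$V(x)=\int_0^x\nu,\qquad W=\nu\wedge\Gamma',\qquad X(P)=V(x)+W(x)Y,\qquad M_\nu(t)=\int_0^1r_t\cdot X(r)\,ds .$$

The matrix $W$ is skew-symmetric and $W\Gamma'=\nu$. Therefore $dX=W\,dP+W'Y\,dx$, so $\nabla X=W+O(\delta)$ in the corridor.

Say that $I$ is *covered* at time $t$ if $I\subset[\xi+m,\xi+1-m]$, where the margin $m>0$ is fixed along the sequence. Then $X$ vanishes at both hands. By (1), (11) and skew-symmetry,

$$\begin{aligned}
M_\nu'&=-\int n\cdot WT\,ds+\int g\cdot X\,ds+O(\delta F)\\
&=-\int T_s\cdot W'(x)\,x_sT\,ds+\int g\cdot X\,ds+O(\delta F).
\end{aligned}$$

Use (10) and $|T_s|\le K$ to replace $W'(x)x_sT$ by $(W'\Gamma')(s+\xi)$. Then integrate by parts to replace $T_s$ by $\Gamma''(s+\xi)$. Each replacement costs $O(\sqrt\delta)$. A last integration by parts gives

$$M_\nu'=G(\nu)+o(1),\qquad G(\nu)=\int(\Gamma'''-xg)\cdot\nu\,dx .\tag{12}$$

*Step 4: the track equation.* Put

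$$\alpha(\nu)=\int V\cdot\Gamma'\,dx=-\int\Gamma\cdot\nu\,dx,$$

and suppose $\alpha(\nu)=0$. Then $\phi_0(x)=\int_0^xV\cdot\Gamma'$ is supported in $I$. The function $\phi(P)=\phi_0(x)+V(x)\cdot Y$ satisfies $\nabla\phi=X+O(\delta)$. While $I$ is covered, $H(t)=\int_0^1\phi(r)\,ds$ therefore satisfies

$$H=\int\phi_0\,dx+O(\delta),\qquad H'=M_\nu+O(\delta\sqrt F).\tag{13}$$

For a suitable margin, $I$ is covered at some time. Let $t_0$ be any such time. By (11), $I$ stays covered, with half the margin, on a time interval that contains $t_0$ and has length $\Delta=c'/\sqrt F$. Note that $\delta=o(\Delta^2)$. Equations (12)–(13) give, throughout this interval,

$$M_\nu(t_0)(t-t_0)+\tfrac12G(\nu)(t-t_0)^2=o(\Delta^2).$$

Comparing the coefficients of this quadratic polynomial yields

$$G(\nu)=0,\qquad M_\nu(t_0)=o(F^{-1/2})\qquad\text{whenever }\alpha(\nu)=0.\tag{14}$$

Thus, among normal fields supported in $I$, the functional $G$ vanishes on the common kernel of $\int\nu$ and $\int\Gamma\cdot\nu$. It is a linear combination of these functionals. So there are constants $n_0\in\mathbb R^d$ and $a\in\mathbb R$ with

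$$\Gamma'''+n_0+a\Gamma-xg\ \parallel\ \Gamma'\qquad\text{on }I.\tag{15}$$

Together with $\Gamma'''\cdot\Gamma'=-|\Gamma''|^2$, this is an analytic differential equation. Since $I$ was arbitrary, $\Gamma$ is analytic on $(0,\ell)$. By analytic continuation, (15) holds on the whole track with a single pair $(n_0,a)$. In particular, $G=a\alpha$ on all test fields.

*Step 5: eliminating $a$.* Suppose first that $\alpha$ vanishes on all test fields in some interval. Then $\Gamma-P_0$ is parallel to $\Gamma'$ there for some point $P_0$, and hence everywhere by analyticity. The term $a\Gamma$ in (15) can then be absorbed into $n_0$, and we are done.

Otherwise every interval supports a test field with $\alpha=1$. Cover $[0,\ell-1]$ by finitely many intervals $O_i=(x_i-\frac18,x_i+\frac18)$ with $x_i\in[0,\ell-1]$. Take a subordinate partition of unity $\chi_i$ on a neighborhood of $[0,\ell-1]$. Choose test fields $\nu_i$ supported in $O_i+\frac12$ with $\alpha(\nu_i)=1$.

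When $\xi\in O_i$, Eq. (12) gives $M_{\nu_i}'=a+o(1)$. When $\xi\in O_i\cap O_j$, Eq. (14) applied to $\nu_i-\nu_j$ gives $M_{\nu_i}-M_{\nu_j}=o(F^{-1/2})$. Using $\sum\chi_i'=0$ and (11), we obtain

$$\frac{d}{dt}\sum_i\chi_i(\xi)M_{\nu_i}=a+o(1).$$

The sum vanishes at both end times because the cable is at rest. Integrating and dividing by the duration gives $a=0$. So $\Gamma$ is an equilibrium track. ∎

For curved corridors with straight ends, the use of inertia cannot be avoided.

**Corollary 1:** *Let $\Gamma$ be an injective track that has straight ends and is not straight. For small $\delta$,*

$$c/\delta\le F_\Gamma(\delta)\le C/\delta .$$

*Moreover, no path of equilibria with curvature at most $K$ stays within distance $\delta$ of $\Gamma$ and leads from within $\delta$ of $\Gamma_0$ to within $\delta$ of $\Gamma_{\ell-1}$.*

**Proof:** The window centered at the point where $\Gamma$ first ceases to be straight is not analytic. So $\Gamma$ is not an equilibrium track, and Theorem 3 gives the two bounds.

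Suppose such paths of equilibria exist for a sequence $\delta\to0$. Step 1 above applies to them, and gives equilibria that converge in $C^1$ to this window. With $\varphi=s(1-s)$, Eq. (2) gives

$$\int_0^1\varphi\,(\mathrm{Id}-TT^\top)\,n\,ds=\int_0^1\big(\varphi'T_s-\varphi|T_s|^2T\big)ds=O(1).$$

The window is not straight, so $\int\varphi(\mathrm{Id}-TT^\top)$ is uniformly positive definite. Since $n=n(0)-sg$, the base values are bounded. A subsequence converges, so the window is an equilibrium and is analytic. This is a contradiction. ∎

## VII. Representative Examples

This section illustrates the theorems in two settings.

**Example 1, a winding corridor:** Take $d=2$ and $g=0$. Two rooms are joined by a corridor of half-width $\delta$ about a smooth curved centerline, which extends straight into each room for more than a cable length. For small $\delta$, Corollary 1 rules out every quasi-static plan along this track that respects the curvature limit. Theorem 1 carries the cable through at every clearance, with no self-contact.

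For a cable of length $L$, stiffness $EI$ and mass $\varrho$ per unit length, the least peak force has order $EI/(L\delta)$. The construction uses a speed of order $\sqrt{EI/(\varrho L\delta)}$. The constants depend on the corridor shape and the curvature limit, measured in units of $L$.

**Example 2, arbitrary shapes:** Take $d=3$. Every smooth injective shape, including an overhand knot, can be continued at both ends into an injective track with straight ends. By Theorem 1, the cable can pass arbitrarily close to that shape in $C^2$. It does so during a rest-to-rest motion with no regrasping and no self-contact.

## VIII. Conclusion

The restriction of two-hand cable steering to sparse obstacles is a feature of quasi-static motion. Under the dynamics (1), connectedness of the workspace suffices for straightenable start and target shapes. Narrow corridors remain passable at a force inversely proportional to their clearance, and under a curvature limit only equilibrium tracks allow a smaller order.

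Three questions remain open. The first is whether straightenability can be dropped, since our construction gains and loses speed only while the cable is nearly straight. The second is to replace the open-loop inputs by feedback that tolerates model error and drag. The third is whether dense obstacles can be crossed while keeping the endpoint tangents equal, as in [1].

## Appendix A: Moving Frame Equations

This appendix verifies that (6)–(7) yield a solution of (5).

Given a solution, define $R$ by $R_s=R\,\mathsf J(\kappa,0)$ and $R(0,t)=Q$. Define $r=p+\int_0^sT$, and define $n$ as in Section IV. The first and fourth equations of (6) are the two blocks of

$$\partial_t\mathsf J(\kappa,0)-\partial_s\mathsf J(\omega,A)+[\mathsf J(\omega,A),\mathsf J(\kappa,0)]=0 .$$

Hence $D=R_t-R\,\mathsf J(\omega,A)$ satisfies $D_s=D\,\mathsf J(\kappa,0)$. It vanishes at $s=0$ by (7), so $D=0$. Consequently

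$$T_{tt}=-|\omega|^2T+E(\omega_t+A\omega).$$

Since $T_{ss}=-|\kappa|^2T+E\kappa_s$, the vector $n+\varepsilon^2T_{ss}$ is parallel to $T$. Differentiating $n$ gives $n_s=q_1T+Eq_2$, where

$$q_1=\sigma_s-\varepsilon^2\kappa\cdot\kappa_s,\qquad q_2=\sigma\kappa-\varepsilon^2(|\kappa|^2\kappa+\kappa_{ss}).$$

A second differentiation gives

$$n_{ss}=(\partial_sq_1-\kappa\cdot q_2)T+E(q_1\kappa+\partial_sq_2).$$

The third and second equations of (6) state that the tangential and normal parts of $n_{ss}$ equal those of $T_{tt}$. So $r_{tt}-n_s-\varepsilon^2g$ is independent of $s$. It vanishes at $s=0$ by (7).

## Appendix B: Uniqueness for Given Hand Inputs

This appendix proves Proposition 1.

Brackets denote the value at $s=1$ minus the value at $s=0$. For a motion, define

$$\langle\Lambda,\psi\rangle=\int_0^1\lambda\psi\,ds+[(b\cdot T)\psi].$$

By (1) and (3), every $Z\in H^2(0,1)$ satisfies

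$$\int(r_{tt}\cdot Z+T_s\cdot Z_{ss})+\langle\Lambda,T\cdot Z_s\rangle=[n\cdot Z+b\cdot Z_s]+\int g\cdot Z .$$

Take two motions with equal inputs and equal position and velocity at some time. It suffices to show that they agree on a short subsequent interval, on which we may assume both are regular. Let $w$, $v=w_s$ and $\Pi$ be the differences of $r$, $T$ and $\Lambda$. Let $\bar T$ and $\bar\Lambda$ be the averages. Then $\bar T\cdot v=0$, and $|\bar T|\ge1/2$ on a short interval. Subtracting the two identities gives

$$\int(w_{tt}\cdot Z+v_s\cdot Z_{ss})+\langle\bar\Lambda,v\cdot Z_s\rangle+\langle\Pi,\bar T\cdot Z_s\rangle=0.\tag{16}$$

Put $\mathsf D=\|w\|_2^2+\|w_t\|_0^2$. Given $\psi\in H^1$, solve the coercive Dirichlet problem

$$\bar T\cdot(\varphi\bar T)_{ss}=\psi,\qquad \varphi(0)=\varphi(1)=0 .$$

Its solution satisfies $\|\varphi\|_3\le C\|\psi\|_1$. Use $Z=(\varphi\bar T)_s$ in (16). Differentiating $\bar T\cdot v=0$ twice in time gives

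$$\int w_{tt}\cdot Z=-\int\varphi\,\bar T\cdot v_{tt}=-2\int(\varphi\bar T_t)_s\cdot w_t+\int\varphi\,\bar T_{tt}\cdot v .$$

It follows that $|\langle\Pi,\psi\rangle|\le C\|\psi\|_1\sqrt{\mathsf D}$.

Next use $Z=w_t$ in (16). Since $\bar T\cdot v_t=-\bar T_t\cdot v$,

$$\frac{d}{dt}\Big(\|w_t\|_0^2+\|v_s\|_0^2+\langle\bar\Lambda,|v|^2\rangle\Big)=\langle\bar\Lambda_t,|v|^2\rangle+2\langle\Pi,\bar T_t\cdot v\rangle\le C\mathsf D .$$

Interpolation gives $|\langle\bar\Lambda,|v|^2\rangle|\le\frac12\|v_s\|_0^2+C\|w\|_0^2$. Adding a large multiple of $\|w\|_0^2$ to the differentiated quantity therefore produces an energy equivalent to $\mathsf D$. Gronwall's inequality gives $w=0$. Then $\Pi=0$, so the forces agree as well. ∎
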